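# Estimation of Finite Population Totals by Infinitely Wide Neural Networks That Interpolate the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the model-based estimator of a finite population total whose predictions come from an infinitely wide network that fits the noisy sample exactly. The network has one hidden layer of threshold or ReLU units with uniformly distributed initial hyperplanes, and is taken in its tangent kernel limit. No penalty, sample splitting or bias correction is used. There are $d\ge3$ auxiliary variables, with a density bounded above and below on a regular compact support. The errors are homoscedastic, and the regression function lies in the function space of the network, which contains the Sobolev space of order $(d+1)/2$. Under these conditions the fitted network is inconsistent, but the estimated total is root-$n$ consistent. Under simple random sampling with $d$ fixed and sampling fraction tending to $\pi\in(0,1)$, the estimated total is asymptotically normal, and its mean squared error is asymptotically between $1+\pi/(6d)$ and $1+C/d$ times the Godambe–Joshi bound. Here $C$ depends only on a regularity constant of the density. The cost of complete overfitting is therefore of exact order $1/d$. Corresponding results hold when selection depends on the auxiliary variables through an unknown bounded density ratio.

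**Keywords:** Neural Networks, Interpolation, Finite Population Total, Godambe–Joshi Bound, Asymptotic Normality

## 1. Introduction

A survey observes a variable $y$ on a sample $s$ of $n$ units from a population $U=\{1,\dots,N\}$, while an auxiliary vector $x\in\mathbb R^d$ is known for every unit. The aim is to estimate the total $T=\sum_U y_i$. Under the superpopulation model $y_i=m(x_i)+\varepsilon_i$, with error variance $\sigma^2$, the model-based approach fits a function $\hat m$ to the sample and sets

$$\hat T=\sum_{i\in s}y_i+\sum_{j\notin s}\hat m(x_j).\tag{1}$$

Kernel smoothers [1], local polynomials [2] and neural networks [3] have all been used to predict survey variables.

Were, Orwa and Otieno [4] proposed (1) with a network of $H$ hidden units, as a remedy for boundary bias and the curse of dimensionality. They proved that $(\hat T-T)/N\to0$ in probability when $H$ grows more slowly than $n$. They also argued that, as $H\to\infty$, the mean squared error is given by a formula which on the scale of the total reads

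$$\sigma^2N(N-n)/n.\tag{2}$$

This is the Godambe–Joshi bound [5] for simple random sampling. Their consistency theorem does not cover the limit $H\to\infty$ at a given sample size, where the network has enough parameters to reproduce every observation, noise included.

There are two reasons to doubt (2) in that limit. First, the error of $\hat m$ enters (1) linearly. For this reason the recent theory of An, Dagdoug, Haziza and Tillé [6] reaches the bound through a residual correction, cross-fitting and a consistent learner. For an interpolating network the ordinary residual correction is zero. Second, interpolation with the kernels of wide networks, and with related Sobolev kernels, is inconsistent in fixed dimension [7] [8] [9]. Mallinar et al. [10] predicted from a heuristic spectral formula that its excess risk is of order $1/d$, and Barzilai and Shamir [11] proved upper bounds that still grow slowly with $n$.

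The closest positive results concern other estimators. Plug-in kernel regression can be efficient when it has a ridge penalty [12]. Energy balancing [13] uses a kernel closely related to ours, with constrained weights. Integration from random points is well understood for noiseless Sobolev functions [14]. Nearest neighbour imputation interpolates, and its weights become nearly constant in high dimension [15], but its bias can dominate its standard error [16].

This paper shows that, for the networks of Section 2 and under the assumptions of Section 3.1, formula (2) is wrong in every dimension $d\ge3$, but only by a relative amount of order $1/d$. Under simple random sampling with $d$ fixed and $n/N\to\pi\in(0,1)$,

$$1+\frac{\pi}{6d}-o(1)\;\le\;\frac{E(\hat T-T)^2}{\sigma^2N(N-n)/n}\;\le\;1+\frac Cd+o(1).\tag{3}$$

The constant $C$ depends only on the regularity constant $A$ of Section 3.1. Inequality (3) is part of Theorem 3.8. Theorem 3.4 gives a finite sample bound whose noise term is linear in $d$, and Theorem 3.9 gives asymptotic normality.

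## 2. Estimation of Finite Population Totals Using Infinitely Wide Networks

Write $x_1,\dots,x_n$ for the sampled auxiliary vectors and $z_1,\dots,z_M$ for the others, where $M=N-n$. They lie in a compact set $\Omega$ inside the closed unit ball $B(0,1)$. Consider the network

$$f_H(x)=\beta_0+H^{-1/2}\sum_{h=1}^H\beta_h\,\psi(\theta_h^{\mathrm T}x+b_h).$$

Initially, the $\theta_h$ are uniform on the unit sphere and the $b_h$ are uniform on $[-2,2]$, independently. Put $u(x)=\theta^{\mathrm T}x+b$ for one such unit. Integrating over $b$ gives, for $x,y\in B(0,2)$,

$$K_0(x,y):=\Pr\{u(x)>0,\,u(y)>0\}=\tfrac12-\gamma|x-y|,$$

where $\gamma=E|\theta^{\mathrm T}e_1|/8$ is of order $d^{-1/2}$. Two activation functions are considered.

**Threshold units.** Here $\psi(u)=1(u>0)$, the steep limit of the logistic function, and the output weights start at zero. Backpropagation changes only the output weights. The tangent kernel is $K=1+K_0$.

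**ReLU units.** Here $\psi(u)=u_+$. Each unit is duplicated, with output weights $+1$ and $-1$, so that the initial output is zero. All weights are trained, in the linearisation at their initial values that describes wide networks [17]. The tangent kernel is

$$K(x,y)=1+E\,u(x)_+u(y)_++(1+x^{\mathrm T}y)K_0(x,y).$$

In either case, gradient descent on the squared error converges to the least squares solution nearest to the initial weights. The matrix $(K(x_i,x_j))$ is invertible by Lemma 3.1 below. By the law of large numbers, the fitted function therefore tends as $H\to\infty$ to

$$\hat m(x)=\sum_{i=1}^n\ell_i(x)y_i,\qquad \ell(x)=\big(K(x_i,x_j)\big)_{i,j}^{-1}\big(K(x_j,x)\big)_j .$$

This function satisfies $\hat m(x_i)=y_i$. The estimator studied here is (1) with this $\hat m$:

$$\hat T=\sum_{i=1}^n(1+W_i)y_i,\qquad W_i=\sum_{j=1}^M\ell_i(z_j).\tag{4}$$

### Notes on the Estimator

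1) Both kernels have the form $K(x,y)=\langle a(x),a(y)\rangle K_0(x,y)+\langle S(x),S(y)\rangle$. For threshold units $a=S=1$. For ReLU units $a(x)=(1,x)$ and $S(x)=(1,u(x)_+)$, with the second component viewed in $L^2$.

2) Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\Omega$, with norm $\|\cdot\|$, and let $K_x=K(x,\cdot)$. Then $\|K_x\|^2\le11$ and

$$\|K_x-K_y\|^2=2\gamma\langle a(x),a(y)\rangle|x-y|+O(|x-y|^2),\tag{5}$$

with an absolute constant in the remainder.

3) Put $\varsigma=(d+1)/2$. Restriction maps the Sobolev space $H^\varsigma(\mathbb R^d)$ continuously into $\mathcal H$; compare [18]. Indeed, Fourier inversion in polar coordinates writes $f\in C_c^\infty$ as $E_\theta f_\theta(\theta^{\mathrm T}x)$, with $E_\theta\int|f_\theta'|^2$ proportional to $\int|\xi|^{d+1}|\hat f(\xi)|^2d\xi$. On $\Omega$, $f$ is thus a constant plus a square integrable mixture of threshold units, and $K-1-K_0$ is positive semidefinite. In particular, $\mathcal H$ contains all polynomials and all finite logistic networks.

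4) A measure $\nu=\sum\alpha_i\delta_{u_i}$ on $\Omega$ is identified with $\sum\alpha_iK_{u_i}\in\mathcal H$. For any finitely supported measure of total mass zero, its energy is

$$\mathcal E(\nu)=-\sum_{i,j}\alpha_i\alpha_j|u_i-u_j|=\frac{\Gamma(\varsigma)}{\pi^{\varsigma}}\int\frac{|\hat\nu(\xi)|^2}{|\xi|^{d+1}}\,d\xi ;\tag{6}$$

see [19]. For measures on $B(0,2)$ write $\|\nu\|_0^2=\iint K_0\,d\nu\,d\nu$. This equals $\gamma\mathcal E(\nu)$ when the total mass is zero.

## 3. Theoretical Properties of the Estimator

### 3.1. Assumptions

Let $d\ge3$, and let $\omega_d$ be the volume of the unit ball.

**(A1)** The $x_i$ are independent with law $P$, support $\Omega\subset B(0,1)$ and density $p$. For some $A\ge1$,

$$p\le A^d/\omega_d,\qquad P(B(x,t))\ge t^d\quad(x\in\Omega,\ 0<t\le1).$$

**(A2)** The $z_j$ are independent of each other and of the $x_i$, with law $\rho\,dP$ for a bounded function $\rho$.

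**(A3)** The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the auxiliary vectors.

**(A4)** The regression function $m$ belongs to $\mathcal H$.

Assumption (A1) implies that $\Omega$ has diameter at most one, that $P(B(x,t))\le(At)^d$, and that $p\ge1/\omega_d$ almost everywhere on $\Omega$. It allows boundaries, corners and discontinuous densities. After rescaling, it holds for any density bounded between positive constants on a convex body.

For example, take a cube with $\sup p/\inf p\le\Lambda^d$, rescaled so that $\inf p=d^{d/2}$. Since $\omega_d\le(2\pi e/d)^{d/2}$, (A1) holds with $A=\sqrt{2\pi e}\,\Lambda$ in every dimension.

Simple random sampling without replacement from an i.i.d. population is the case $\rho\equiv1$. Other functions $\rho$ describe selection that depends on $x$. The estimator does not use $\rho$. Define

$$W_i^0=\frac Mn\rho(x_i),\qquad g=M\rho+\frac{M^2}{n}\rho^2,\qquad G=\int g\,dP.$$

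The benchmark is $\sigma^2G$. It is the mean squared error of the augmented inverse probability weighted estimator that knows both $m$ and $\rho$,

$$\sum_iy_i+\sum_jm(z_j)+\sum_iW_i^0\{y_i-m(x_i)\}.$$

When $\rho\equiv1$, it equals (2).

**Throughout, $C$ denotes a constant that depends only on $A$.** Its value may change from line to line.

For finite $Y\subset\Omega$, let $\Pi_Y$ be the orthogonal projection onto the span of $\{K_y:y\in Y\}$, and put

$$v(x\mid Y)=\|(I-\Pi_Y)K_x\|^2.$$

For $Y=\{x_1,\dots,x_k\}$, write $\Pi_k$, $v_k(x)$ and $\bar v_k(x)=Ev_k(x)$. Let $\ell^{(k)}(x)$ be the coefficient vector of $\Pi_kK_x$, and let $L_k(x)=|\ell^{(k)}(x)|^2$.

If $\mu=\sum_jK_{z_j}$, then $\Pi_n\mu=\sum_iW_iK_{x_i}$. Hence

$$E(\hat T-T)^2=\sigma^2\big(M+E|W|^2\big)+E\langle m,(I-\Pi_n)\mu\rangle^2.\tag{7}$$

The main task is to control $E|W|^2$, which the training criterion does not penalise.

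### 3.2. Stability of the Weights

The first lemma is a version, with unequal spacings, of inequalities of Alexander [20] and Ball [21]. The distance to the empty set is taken to be one.

**Lemma 3.1.** *Let $u_1,\dots,u_k$ be distinct points of $\Omega$, and let $D_i$ be the distance from $u_i$ to the others. Then*

$$\sum_iD_i\alpha_i^2\le Cd\,\Big\|\sum_i\alpha_iK_{u_i}\Big\|^2.\tag{8}$$

*Moreover,*

$$(Cd)^{-1}\operatorname{dist}(x,Y)\le v(x\mid Y)\le C\operatorname{dist}(x,Y).\tag{9}$$

*Proof.* Let $\varphi$ be proportional to $(1-4|x|^2)_+^d$, with $\|\varphi\|_2=1$. A beta integral gives $\|\partial_1\varphi\|_2^2=10d^2/(2d-1)\le6d$. Put $\varphi_{t,x}=t^{-d/2}\varphi((\cdot-x)/t)$. By scaling and rotation invariance,

$$\int_0^\infty\|\varphi_{t,x}-\varphi_{t,y}\|_2^2\,dt=\kappa|x-y|,\qquad \kappa\le\int_0^\infty\min(2,6d/t^2)\,dt\le7\sqrt d .$$

When $t<D_i$, the support of $\varphi_{t,u_i}$ is disjoint from the other supports. So for arbitrary distinct points of $\mathbb R^d$ and $\sum\alpha_i=0$,

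$$\frac\kappa2\,\mathcal E\Big(\sum\alpha_i\delta_{u_i}\Big)=\int_0^\infty\Big\|\sum\alpha_i\varphi_{t,u_i}\Big\|_2^2dt\ge\sum D_i\alpha_i^2.\tag{10}$$

Now let $\nu=\sum\alpha_i\delta_{u_i}$ be supported in $\Omega$ and have mass $\alpha$. Fix a point $o$ with $|o|=2$. Adding $o$ changes none of the $D_i$, and

$$\gamma\,\mathcal E(\nu-\alpha\delta_o)=\|\nu-\alpha\delta_o\|_0^2\le2\|\nu\|_0^2+\alpha^2\le2\|\nu\|^2 .$$

With (10), this proves (8) and hence the lower bound in (9). The upper bound follows from Note 2. ∎

By (A1), $E\operatorname{dist}(x,\{x_1,\dots,x_k\})^d\le1/(k+1)$. Consequently,

$$\bar v_k(x)\le\{Ev_k(x)^2\}^{1/2}\le C(k+1)^{-1/d}.\tag{11}$$

The next lemma bounds the weights by the loss incurred when half of the sample is deleted. Inequality (8) is weak for two sampled units that nearly coincide, so such pairs need a separate argument.

**Lemma 3.2.** *Assume (A1). Let $k\ge4$, and let $\mu$ be a bounded random element of $\mathcal H$ that is independent of $x_1,\dots,x_k$. Write $\Pi_k\mu=\sum W_iK_{x_i}$, and let $D_i$ be the nearest neighbour distances in this sample. Put*

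$$Q_j=E\|(I-\Pi_j)\mu\|^2,\qquad \Delta=Q_{\lfloor k/2\rfloor}-Q_k.$$

*Then, for $0<\eta\le1$,*

$$E\sum_iW_i^2\,1(D_i\le\eta k^{-1/d})\le Cd^3A^{2d}\eta^{d-2}k^{1/d}\Delta,\tag{12}$$

$$E|W|^2\le Cd\,k^{1/d}\Delta.\tag{13}$$

*Proof.* By conditioning, $\mu$ may be taken as fixed. Put

$$Q(Y)=\|(I-\Pi_Y)\mu\|^2,\qquad J(x\mid Y)=Q(Y)-Q(Y\cup\{x\}).$$

Let $e=(I-\Pi_Y)\mu$, which is a function vanishing on $Y$. The coefficient of $K_x$ in $\Pi_{Y\cup\{x\}}\mu$ is $e(x)/v(x\mid Y)$, and

$$J(x\mid Y)=e(x)^2/v(x\mid Y).\tag{14}$$

*Step 1: deleting half of the sample.* The vector $\Pi_k\mu-\Pi_{\lfloor k/2\rfloor}\mu$ has expected squared norm $\Delta$, and it has coefficient $W_i$ at every $i>k/2$. By (8) and exchangeability,

$$E\,D_kW_k^2\le Cd\Delta/k.\tag{15}$$

By (14) and (9), $Q_{k-1}-Q_k=E\,W_k^2v_{k-1}(x_k)\le Cd\Delta/k$. The same argument applies to $\Pi_{k-1}\mu-\Pi_{\lfloor k/2\rfloor}\mu$, because $k-1-\lfloor k/2\rfloor\ge k/4$. Thus

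$$Q_{k-2}-Q_k\le Cd\Delta/k.\tag{16}$$

*Step 2: adding a pair.* Put $h=k^{-1/d}$. Let $x,x'\notin Y$ satisfy $0<|x-x'|\le h$, and suppose that $Y$ meets $B(x,h)$. We claim that

$$Q(Y)-Q(Y\cup\{x,x'\})\le\frac{Cdh}{|x-x'|}\{J(x\mid Y)+J(x'\mid Y)\}.\tag{17}$$

The left side is $\|f\|^2$, where $f=\Pi_{Y\cup\{x,x'\}}\mu-\Pi_Y\mu$. Let $\alpha,\alpha'$ be the coefficients of $f$ at $x,x'$, and let $D,D'$ be the nearest neighbour distances of these two points. Then

$$\|f\|^2=\langle f,e\rangle=\alpha e(x)+\alpha'e(x').$$

Cauchy–Schwarz and (8) give $\|f\|^2\le Cd\{e(x)^2/D+e(x')^2/D'\}$. By (14) and (9), $e(x)^2\le CJ(x\mid Y)\operatorname{dist}(x,Y)$. Also $\operatorname{dist}(x,Y)/D\le2h/|x-x'|$. The same bounds hold at $x'$, which proves (17).

*Step 3: close pairs.* Put $r=\eta h$, $Y=\{x_3,\dots,x_k\}$ and $J_{12}=Q(Y)-Q(Y\cup\{x_1,x_2\})$. If $x_2$ is the nearest neighbour of $x_1$, then (14) and (9) give $W_1^2\le CdJ_{12}/|x_1-x_2|$. Therefore

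$$E\,W_1^21(D_1\le r)\le Cdk\,E\,\frac{J_{12}\,1(|x_1-x_2|\le r)}{|x_1-x_2|}.\tag{18}$$

Fix $x_1,x_2$ with $|x_1-x_2|\le r$. Let $B=B(x_1,h)$ and $F(Y)=J(x_1\mid Y)+J(x_2\mid Y)$. If $Y$ meets $B$, then (17) bounds $J_{12}$.

Otherwise, introduce an independent point $x_0$ with law $P$, and put $Y_0=Y\cup\{x_0\}$. When $x_0\in B$, monotonicity of $Q$ and (17) give

$$J_{12}\le J(x_0\mid Y)+\frac{Cdh}{|x_1-x_2|}F(Y_0).$$

Average this inequality over $x_0\in B$, using $P(B)\ge1/k$. By symmetry among the $k-1$ points of $Y_0$,

$$E\big[F(Y_0)\,1(Y_0\cap B=\{x_0\})\mid x_1,x_2\big]\le\frac{E[F(Y_0)\mid x_1,x_2]}{k-1}.$$

The two cases together yield

$$E[J_{12}\mid x_1,x_2]\le\frac{Cdh}{|x_1-x_2|}\,E\big[F(Y)+F(Y_0)+kJ(x_0\mid Y)1(x_0\in B)\mid x_1,x_2\big].$$

The last expectation is a sum of five terms, each depending on only one of $x_1,x_2$. In (18), integrate out the other one, using

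$$\sup_x\int_{|y-x|\le r}|y-x|^{-2}\,dP(y)\le3A^dr^{d-2}.$$

The expectations that remain satisfy

$$EF(Y)+EF(Y_0)=2(Q_{k-2}-Q_k),\qquad kE\,J(x_0\mid Y)1(x_0\in B)\le A^d(Q_{k-2}-Q_{k-1}).$$

By (16), the right side of (18) is therefore at most $Cd^3A^{2d}hr^{d-2}\Delta$. Multiplying by $k$ gives (12).

Finally, take $\eta=A^{-6}/2$, so that $A^{2d}\eta^{d-2}\le2^{2-d}$. By (15), the units with $D_i>r$ contribute at most $Cd\Delta/r$. This proves (13). ∎

### 3.3. Root-$n$ Consistency

The weights $W$ will be compared with those of a sequential estimator in the manner of Des Raj [22]. That estimator is used only in the proofs.

**Lemma 3.3.** *Assume (A1) and (A2). For $0\le k<n$, let $F_k$ be a square integrable function with values in a Hilbert space, determined by $x_1,\dots,x_k$. Put*

$$Z=\frac1n\sum_{k=0}^{n-1}\Big\{\sum_jF_k(z_j)-M\rho(x_{k+1})F_k(x_{k+1})\Big\}.$$

*Then $E\|Z\|^2\le n^{-1}\sum_kE\int\|F_k\|^2g\,dP$.*

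*Proof.* With $\bar F_k=\int F_k\rho\,dP$,

$$Z=-\frac Mn\sum_k\{\rho(x_{k+1})F_k(x_{k+1})-\bar F_k\}+\sum_j\frac1n\sum_k\{F_k(z_j)-\bar F_k\}.$$

These $n+M$ terms are martingale differences when the $x_i$ are revealed first and the $z_j$ afterwards. By Jensen's inequality, their conditional second moments sum to at most $n^{-1}\sum_k\int\|F_k\|^2g\,dP$. ∎

From now on, $\mu=\sum_jK_{z_j}$ and $Q_k=E\|(I-\Pi_k)\mu\|^2$. Define $\tilde W$ by

$$\tilde\mu=\sum_i\tilde W_iK_{x_i}=\frac1n\sum_{k=0}^{n-1}\big\{\Pi_k\mu+M\rho(x_{k+1})(I-\Pi_k)K_{x_{k+1}}\big\}.$$

The choice $F_k(x)=(I-\Pi_k)K_x$ gives $Z=\mu-\tilde\mu$. The choice $F_k=\ell^{(k)}$, padded with zeros, gives $Z=\tilde W-W^0$. Hence

$$Q_n\le E\|\mu-\tilde\mu\|^2\le\frac1n\sum_{k<n}\int\bar v_k\,g\,dP,\tag{19}$$

$$E|\tilde W-W^0|^2\le\frac1n\sum_{k<n}\int(EL_k)\,g\,dP.\tag{20}$$

The terms of (20) are finite, since $L_k\le Cd/\min_iD_i$ by (8).

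**Theorem 3.4.** *Under (A1)–(A4), for all $d\ge3$ and $N>n\ge4$, we have $E|W|^2\le CdG$ and*

$$E(\hat T-T)^2\le C\big(d\sigma^2+\|m\|^2n^{-1/d}\big)G .$$

*In particular, for fixed $d,P,\rho,m$, we have $(\hat T-T)/N=O_P(n^{-1/2})$.*

*Proof.* Apply (19) with $\lfloor n/2\rfloor$ in place of $n$, which increases $g$ by a factor of at most three. With (11), this gives

$$Q_n\le Q_{\lfloor n/2\rfloor}\le CGn^{-1/d}.\tag{21}$$

Now use (13) and (7). ∎

### 3.4. Local Behaviour of the Fitted Network

Passing from $Cd$ to $1+C/d$ requires the limiting behaviour of $v_k$. For $Y\subset\mathbb R^d$, define

$$V(Y)=\inf\Big\{\mathcal E\Big(\delta_0-\sum\alpha_i\delta_{u_i}\Big):u_i\in Y,\ \sum\alpha_i=1\Big\},$$

where the sums are finite. Let $\mathcal X$ be a Poisson process of intensity $1/\omega_d$, and write $V=V(\mathcal X)$.

Part (a) below is a screening property of the kind studied in kriging [23]. The concentration argument in part (b) is the superposition argument of Bollobás and Thomason [24].

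**Lemma 3.5.** *(a) Almost surely, both $V(\mathcal X\cap B(0,R))$ and $V(\mathcal X\cup B(0,R)^c)$ tend to $V$ as $R\to\infty$.*

*(b) $EV\le C/\sqrt d$ and $EV\cdot EV^{-1}\le1+C/d$.*

*Proof.* (a) The first limit follows from the definition. For the second, let $\mathcal N$ be the Hilbert space of functions, modulo constants, that is dual to the norm $\mathcal E^{1/2}$. By Hilbert space duality,

$$V(Y)=\sup\{f(0)^2:\|f\|_{\mathcal N}\le1,\ f=0\text{ on }Y\}.$$

By (6), the elements of $\mathcal N$ are the functions

$$f(x)=f(0)+\int(e^{i\xi^{\mathrm T}x}-1)F(\xi)|\xi|^{-\varsigma}d\xi,\qquad F\in L^2.$$

Splitting the integral at $|\xi|=1$ writes $f$ as a smooth function plus an $H^\varsigma$ function. So its product with any $C_c^\infty$ function lies in $H^\varsigma\subset\mathcal N$.

Fix $u\in\mathcal X$, and fix $\zeta\in C_c^\infty$ equal to one near the origin. By the closed graph theorem, multiplication by $\zeta((\cdot-u)/R)$ is bounded on $\{f\in\mathcal N:f(u)=0\}$. By scaling, its operator norm does not depend on $R$.

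If $f$ vanishes on $\mathcal X$, these products have compact support, vanish on $\mathcal X$, and converge weakly to $f$. By Mazur's lemma, convex combinations of them converge in norm. The supremum defining $V$ may therefore be restricted to compactly supported functions. This proves (a).

(b) By (10), $V>0$ almost surely. The union of $j$ independent copies of $\mathcal X$ has the law of $j^{-1/d}\mathcal X$. Also $V(tY)=tV(Y)$, and adding points decreases $V$. Hence

$$\Pr(V>j^{1/d}t)\le\Pr(V>t)^j,$$

and the same holds with weak inequalities in both events. If $t_0$ is a median of $V$, it follows that

$$\Pr(V>j^{1/d}t_0)\le2^{-j},\qquad \Pr(V<j^{-1/d}t_0)\le1-2^{-1/j}\le1/j .$$

Thus $E(V/t_0)^d\le C$ and $E(V/t_0)^{-d/2}\le C$. Jensen's inequality gives $EV\le C^{1/d}t_0$ and $EV^{-1}\le C^{2/d}/t_0$. This proves the second assertion, and it remains to show that $t_0\le C/\sqrt d$.

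Put $b=d/(8e)$. Choose a radial Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals one on $B(0,b)$, vanishes outside $B(0,2b)$, and has gradient at most $2/b$. Plancherel's theorem and Cauchy–Schwarz give

$$\omega_d\int\phi^2\le\omega_d^2(b/\pi)^d\le4^{-d},\qquad \omega_d\int|u|\phi(u)^2du\le4^{-d}\cdot2/b.$$

Let

$$\Sigma=\omega_d\sum_{u\in\mathcal X}\phi(u),\qquad \nu=\omega_d\sum_{u\in\mathcal X}\phi(u)(\delta_0-\delta_u).$$

The second series converges absolutely in the energy norm, and $\Sigma^2V\le\mathcal E(\nu)$. Campbell's formulas give $E\Sigma=1$, $\operatorname{var}\Sigma\le4^{-d}$ and

$$E\,\mathcal E(\nu)=\mathcal E(\delta_0-\phi\,du)+2\omega_d\int|u|\phi(u)^2du.$$

By (6), the first term is at most

$$\frac{\Gamma(\varsigma)}{\pi^\varsigma}\int_{|\xi|>b}|\xi|^{-d-1}d\xi=\frac{2\,\Gamma(\varsigma)}{\sqrt\pi\,\Gamma(d/2)\,b}\le\frac{\sqrt d}{b}.$$

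So $E\,\mathcal E(\nu)\le C/\sqrt d$. The inequalities of Chebyshev and Markov now give $\Pr(V\le C/\sqrt d)>1/2$. ∎

Define

$$\tau(x)=\gamma|a(x)|^2\{\omega_dp(x)\}^{-1/d},\qquad \lambda(x)=\tau(x)EV.$$

For $P$-almost every $x$, we have $\gamma/A\le\tau(x)\le2\gamma$, and therefore

$$0<\lambda(x)\le C/d.\tag{22}$$

**Lemma 3.6.** *Let $x\in\Omega$, $p(x)>0$ and $t>0$. Let $Y_k\subset\Omega$ be random finite sets with $\sup_{y\in\Omega}\operatorname{dist}(y,Y_k)\to0$ in probability. Suppose that $k^{1/d}(Y_k-x)$ converges in total variation, on every ball, to a Poisson process $\mathcal X'$ of intensity $tp(x)$. Then $k^{1/d}v(x\mid Y_k)$ converges in distribution to $t^{-1/d}\tau(x)V$.*

*Proof.* Fix $R$, and couple the two processes so that they agree on $B(0,R)$ with probability tending to one. Use the coefficients that attain $V(\mathcal X'\cap B(0,R))$. By (5),

$$k^{1/d}v(x\mid Y_k)\le\gamma|a(x)|^2\,V(\mathcal X'\cap B(0,R))+o_P(1).$$

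For a lower bound, let $\nu$ be the measure representing $(I-\Pi_{Y_k})K_x$, and let $\phi(y)=\langle a(y),a(x)\rangle/|a(x)|$. The kernel $\langle a(y),a(y')\rangle-\phi(y)\phi(y')$ is positive semidefinite. By the Schur product theorem, $\|\phi\nu\|_0\le\|\nu\|$.

The total mass $\alpha$ of $\phi\nu$ satisfies

$$|\alpha|=|\langle\phi,\nu\rangle|\le\|(I-\Pi_{Y_k})\phi\|\,\|\nu\|=o_P(1)\|\nu\|,$$

because $\phi\in\mathcal H$ and $Y_k$ becomes dense. With $|o|=2$ as before, the measure $\phi\nu-\alpha\delta_o$ has mass zero. It has an atom of size $|a(x)|$ at $x$, and its other atoms lie in $Y_k\cup\{o\}$. So, with probability tending to one,

$$(1+o_P(1))\,k^{1/d}v(x\mid Y_k)\ge\gamma|a(x)|^2\,V(\mathcal X'\cup B(0,R)^c).$$

Let $R\to\infty$ and apply Lemma 3.5(a). ∎

At every Lebesgue point of $p$ in $\Omega$, the sample itself satisfies the hypotheses with $t=1$. The variable $k^{1/d}\operatorname{dist}(x,\{x_1,\dots,x_k\})$ exceeds $u$ with probability at most $e^{-u^d}$, and is below $u$ with probability at most $(Au)^d$. With (9), this gives uniform integrability of $k^{1/d}v_k(x)$ and of its reciprocal. Hence, for $P$-almost every $x$,

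$$k^{1/d}\bar v_k(x)\to\lambda(x),\qquad k^{-1/d}E\,v_k(x)^{-1}\to EV^{-1}/\tau(x).\tag{23}$$

For fixed $d$, both sequences are bounded uniformly in $k$ and $x$.

**Theorem 3.7.** *Under (A1), for fixed $d\ge3$ and $P$-almost every $x$,*

$$\frac1{6d}\le\liminf_kEL_k(x)\le\limsup_kEL_k(x)\le\frac Cd .$$

*If (A3) and (A4) also hold, every limit point of $E\int(\hat m-m)^2dP$ lies between $\sigma^2/(6d)$ and $C\sigma^2/d$.*

*Proof.* Apply (13) to the fixed element $K_x$:

$$EL_k(x)\le Cd\,k^{1/d}\{\bar v_{\lfloor k/2\rfloor}(x)-\bar v_k(x)\}.$$

The right side is bounded uniformly in $k$ and $x$. It tends to $Cd(2^{1/d}-1)\lambda(x)$, which is at most $C/d$ by (22).

For the lower bound, consider the countably many sets

$$\Omega_{j,t}=\{y\in\Omega:k^{1/d}\bar v_k(y)\le t\text{ for all }k\ge j\},\qquad j\in\mathbb N,\ t\in\mathbb Q .$$

Almost every $x$ satisfies (23) and is a Lebesgue point of $p$ and of every $p1_{\Omega_{j,t}}$. Fix such an $x$, a rational $t>\lambda(x)$, and $j$ with $x\in\Omega_{j,t}$.

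Draw independent fair signs $\epsilon_i$, and an independent sample $Y'$ of size $\lfloor k/4\rfloor$ from $P$. Form $Y_k$ from $\{x_1,\dots,x_k\}\cup Y'$ by deleting each $x_i\in\Omega_{j,t}$ with $\epsilon_i=-1$. In the vector

$$(I-\Pi_k)K_x-\sum_{i:\,x_i\in\Omega_{j,t}}\epsilon_i\,\ell_i^{(k)}(x)\,(I-\Pi_{Y'})K_{x_i},$$

every deleted point has coefficient zero. Its squared norm is therefore at least $v(x\mid Y_k)$. Taking expectations gives, for large $k$,

$$Ev(x\mid Y_k)\le\bar v_k(x)+t\lfloor k/4\rfloor^{-1/d}EL_k(x).$$

Near $x$, the rescaled set $Y_k$ has limiting intensity $\frac34p(x)$. Lemma 3.6 and Fatou's lemma give

$$(4/3)^{1/d}\lambda(x)\le\lambda(x)+4^{1/d}t\liminf_kEL_k(x).$$

Let $t\downarrow\lambda(x)$. The lower bound follows because $4^{-1/3}\log(4/3)>1/6$.

Finally, $E\{\hat m(x)-m(x)\}^2$ differs from $\sigma^2EL_n(x)$ by at most $\|m\|^2\bar v_n(x)$. Integrate and apply Fatou's lemma in both directions. ∎

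### 3.5. Mean Squared Error

**Theorem 3.8.** *Assume (A1)–(A4), with $d\ge3$, $P$, $\rho$, $m$ and $\sigma$ fixed. As $n\to\infty$, uniformly in $N>n$,*

$$1+\frac{M}{6dG}-o(1)\le\frac{E(\hat T-T)^2}{\sigma^2G}\le1+\frac Cd+o(1),\tag{24}$$

*and*

$$E|W-W^0|^2\le\{C/d+o(1)\}G.\tag{25}$$

*Under simple random sampling, $G=N(N-n)/n$ and $M/G=n/N$, so (3) holds.*

*Proof.* Put $\chi=\int\rho^2dP\ge1$, so that $G=M+M^2\chi/n$. The idea is that $\tilde\mu$ approximates $\mu$ almost as well as $\Pi_n\mu$ does. This forces $W$ to be close to $\tilde W$.

*Step 1: a lower bound for $Q_n$.* Let $\bar\mu=\int K_x\rho\,dP$. Write

$$\Pi_k\bar\mu=\sum_iw_i^{(k)}K_{x_i},\qquad R_k=E\|(I-\Pi_k)\bar\mu\|^2.$$

By Jensen's inequality and (11), $R_k\to0$. So for $\phi\in\mathcal H$, exchangeability gives

$$kE\,w_k^{(k)}\phi(x_k)=E\langle\phi,\Pi_k\bar\mu\rangle\to\int\phi\rho\,dP.\tag{26}$$

By (14) and Cauchy–Schwarz,

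$$R_{k-1}-R_k=E\,(w_k^{(k)})^2v_{k-1}(x_k)\ge\frac{\{E\,w_k^{(k)}\phi(x_k)\}^2}{\int\phi^2\,E(v_{k-1}^{-1})\,dP}.$$

Use (23) and (26), and then let polynomials $\phi$ tend to $\rho\tau$ in $L^2(P)$. This gives

$$\liminf_kk^{2+1/d}(R_{k-1}-R_k)\ge\frac{\int\rho^2\lambda\,dP}{EV\cdot EV^{-1}}.$$

Summing over $k>n$ and applying Lemma 3.5(b),

$$\liminf_nn^{1+1/d}R_n\ge(1-C/d)\int\rho^2\lambda\,dP.$$

Since $Q_n=M(M-1)R_n+M\int\bar v_n\rho\,dP$, it follows that

$$n^{1/d}Q_n\ge(1-C/d)\int\lambda g\,dP-o(G).\tag{27}$$

*Step 2: comparison of the weights.* By (19) and (23),

$$n^{1/d}E\|\mu-\tilde\mu\|^2\le\frac d{d-1}\int\lambda g\,dP+o(G).$$

Subtract (27), and use Pythagoras' theorem and (22). The result is

$$E\Big\|\sum_i(W_i-\tilde W_i)K_{x_i}\Big\|^2=E\|\mu-\tilde\mu\|^2-Q_n\le\{C/d^2+o(1)\}Gn^{-1/d}.$$

Put $r=A^{-6}n^{-1/d}/2$. By (8),

$$E\sum_i(W_i-\tilde W_i)^2\,1(D_i>r)\le\{C/d+o(1)\}G.$$

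By (20) and Theorem 3.7,

$$E|\tilde W-W^0|^2\le\{C/d+o(1)\}G.$$

For the remaining units, use (12), (21) and $\Pr(D_i\le r\mid x_i)\le n(Ar)^d\le2^{-d}$. These give

$$E\sum_i\{W_i^2+(W_i^0)^2\}\,1(D_i\le r)\le Cd^32^{-d}G\le CG/d.$$

The last three displays prove (25).

*Step 3: the cross term.* Write $w=w^{(n)}$. Given the sample, $W$ has mean $Mw$. Theorem 3.4, applied with $M=n$, shows that $nE|w|^2$ is bounded. By Cauchy–Schwarz, (26) therefore extends to every $\phi\in L^2(P)$. Taking $\phi=\rho$ gives

$$E\,W^{\mathrm T}W^0=(\chi+o(1))M^2/n.$$

Also $E|W^0|^2=\chi M^2/n$, and the last term of (7) is $o(G)$ by (21). Hence

$$E(\hat T-T)^2=\sigma^2G+\sigma^2E|W-W^0|^2+o(G).$$

The upper bound in (24) now follows from (25). For the lower bound, keep only the conditional variance of $W$ given the sample. By Theorem 3.7,

$$E|W-W^0|^2\ge M\Big\{\int(EL_n)\rho\,dP-E|w|^2\Big\}\ge M\Big\{\frac1{6d}-o(1)\Big\}.\qquad∎$$

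Inequality (25) explains why no correction is needed. Up to a relative mean square error of order $1/d$, the network reproduces the inverse probability weights without being given them.

### 3.6. Asymptotic Normality

**Theorem 3.9.** *Under the assumptions of Theorem 3.8, let the error distribution be fixed and let $n/N\to\pi\in(0,1)$. Then*

$$\frac{\hat T-T}{\sigma\sqrt{M+|W|^2}}\longrightarrow N(0,1)\quad\text{in distribution}.$$

*The same holds with $\sigma$ replaced by any consistent estimator.*

*Proof.* By (21), the bias $\langle m,(I-\Pi_n)\mu\rangle$ is $o_P(\sqrt M)$. Given the auxiliary vectors, the rest of $\hat T-T$ is a sum of i.i.d. errors with coefficients $W_i$ and $-1$. By Lindeberg's theorem, it suffices that $\max_iW_i^2=o_P(n)$. Since $\eta$ in (12) can be arbitrarily small, it is enough to prove

$$\max_iD_iW_i^2=o_P(n^{1-1/d}).\tag{28}$$

*Step 1: localisation.* Fix a polynomial $\zeta$. Let $W^\zeta$ be the coefficients of $\Pi_n\mu^\zeta$, where $\mu^\zeta=\sum_j\zeta(z_j)K_{z_j}$. Put

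$$\nu=\sum_j\delta_{z_j}-\sum_iW_i\delta_{x_i},\qquad \nu'=\sum_i\{W_i^\zeta-\zeta(x_i)W_i\}\delta_{x_i}.$$

Then $\nu'=\Pi_n(\zeta\nu)$, and $\nu$ is orthogonal to every measure supported on the sample. Consequently,

$$\|\nu'\|^2=\langle\zeta\nu,\nu'\rangle-\langle\nu,\zeta\nu'\rangle=\iint\{\zeta(x)-\zeta(y)\}K(x,y)\,d\nu(x)\,d\nu'(y).$$

Integration over $b$ shows that $E\,u(x)_+u(y)_+$ is a polynomial plus a multiple of $|x-y|^3$. The integrand is therefore a finite sum of terms $p_1(x)p_2(y)\kappa(x-y)$, where $p_1,p_2$ are polynomials and $\kappa(u)$ is either $1$ or $u_l|u|$.

Multiply each factor by a smooth cutoff equal to one on $B(0,2)$. Since $u_l|u|$ is homogeneous of degree two and smooth away from the origin,$$|\hat\kappa(\xi)|=O\big((1+|\xi|)^{-d-2}\big).$$

As $d+2=2\varsigma+1$, Cauchy–Schwarz in the Fourier domain gives

$$\|\nu'\|^2=O\big(\|\nu\|_{H^{-\varsigma-1}}\|\nu'\|_{H^{-\varsigma}}\big).$$

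By Note 3, $\|\nu'\|_{H^{-\varsigma}}=O(\|\nu'\|)$. By Rellich's theorem, the unit ball of $H^{\varsigma+1}$ restricts to a relatively compact subset of $\mathcal H$. On this set $I-\Pi_n\to0$ uniformly, almost surely. Hence $\|\nu\|_{H^{-\varsigma-1}}=o_P(\|\nu\|)$. With (21) and (8), we obtain

$$\max_iD_i\{W_i^\zeta-\zeta(x_i)W_i\}^2=o_P(n^{1-1/d}).\tag{29}$$

*Step 2: a fourth moment bound.* Split the sample into two halves. If $Y$ is the half not containing $x_i$, then (8) gives

$$D_i(W_i^\zeta)^2\le Cd\,\|(I-\Pi_Y)\mu^\zeta\|^2.$$

The norm on the right is at most $\|Z\|$, where $Z$ is the martingale of Lemma 3.3 formed from $Y$ with $F_k(x)=\zeta(x)(I-\Pi_k)K_x$.

Rosenthal's inequality for Hilbert space martingales [25] states that, for differences $\xi_l$,

$$E\Big\|\sum_l\xi_l\Big\|^4\le C\Big[E\Big(\sum_lE_{l-1}\|\xi_l\|^2\Big)^2+\sum_lE\|\xi_l\|^4\Big].$$

By (11) and Minkowski's inequality, the first term is at most $C'n^{2-2/d}(\int\zeta^2dP)^2$, where $C'$ does not depend on $\zeta$ or $n$. The second term is $O(n^{1-2/d})$. Markov's inequality and (29) give, for each $\epsilon>0$ and with a larger $C'$,

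$$\limsup_n\Pr\Big\{\max_iD_i\zeta(x_i)^2W_i^2>\epsilon n^{1-1/d}\Big\}\le\frac{C'}{\epsilon^2}\Big(\int\zeta^2dP\Big)^2.$$

Cover $\Omega$ by a grid of cubes of side $t$. By the Weierstrass theorem, there are polynomials $\zeta_j$, one for each cube, with $\zeta_j\ge1$ on that cube and $\int\zeta_j^2dP=O(t^d)$. Then $\sum_j(\int\zeta_j^2dP)^2=O(t^d)$. A union bound, followed by $t\to0$, proves (28). ∎

The weights in Theorem 3.9 are computed from the auxiliary variables alone. The estimator of $\sigma$ cannot be based on the training residuals, which are all zero.

## 4. Conclusion and Recommendations

Under (A1)–(A4), an infinitely wide network that interpolates the sample estimates the regression function inconsistently, yet estimates the total at the root-$n$ rate. When the sampling fraction tends to a limit in $(0,1)$, the estimated total is asymptotically normal, and its relative excess mean squared error is of exact order $1/d$. For a fixed regularity constant $A$, the formula proposed in [4] thus fails in each dimension $d\ge3$ and becomes accurate as the dimension grows.

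The order of limits matters. The width tends to infinity first, in the tangent kernel regime and with the initialisation of Section 2. The factor $1+C/d$ is then a limit in $n$ for fixed $d$. The bound proved for finite $n$ is Theorem 3.4, which involves a norm $\|m\|$ that may itself grow with $d$. Further work could determine the exact coefficient of $1/d$, treat rougher regression functions, and consider training in which the hidden units move far from their initial values.

## References

[1] Dorfman, A.H. (1992) Nonparametric Regression for Estimating Totals in Finite Populations. *Proceedings of the Section on Survey Research Methods*, American Statistical Association, 622-625.

[2] Breidt, F.J. and Opsomer, J.D. (2000) Local Polynomial Regression Estimators in Survey Sampling. *Annals of Statistics*, **28**, 1026-1053.

[3] Montanari, G.E. and Ranalli, M.G. (2005) Nonparametric Model Calibration Estimation in Survey Sampling. *Journal of the American Statistical Association*, **100**, 1429-1442.

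[4] Were, F.A., Orwa, G.O. and Otieno, R.O. (2022) Estimation of Finite Population Totals in High Dimensional Spaces. *Open Journal of Statistics*, **12**, 581-596.

[5] Godambe, V.P. and Joshi, V.M. (1965) Admissibility and Bayes Estimation in Sampling Finite Populations, I. *Annals of Mathematical Statistics*, **36**, 1707-1722.

[6] An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026) Agnostic Model-Assisted Estimation with Machine Learning for Survey Data. arXiv:2609.10904.

[7] Rakhlin, A. and Zhai, X. (2019) Consistency of Interpolation with Laplace Kernels Is a High-Dimensional Phenomenon. *Conference on Learning Theory*.

[8] Buchholz, S. (2022) Kernel Interpolation in Sobolev Spaces Is Not Consistent in Low Dimensions. *Conference on Learning Theory*.

[9] Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023) Mind the Spikes: Benign Overfitting of Kernels and Neural Networks in Fixed Dimension. *Advances in Neural Information Processing Systems*, **36**.

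[10] Mallinar, N., Simon, J.B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022) Benign, Tempered, or Catastrophic: Toward a Refined Taxonomy of Overfitting. *Advances in Neural Information Processing Systems*, **35**.

[11] Barzilai, D. and Shamir, O. (2024) Generalization in Kernel Regression under Realistic Assumptions. *International Conference on Machine Learning*.

[12] Hirshberg, D.A., Maleki, A. and Zubizarreta, J.R. (2019) Minimax Linear Estimation of the Retargeted Mean. arXiv:1901.10296.

[13] Huling, J.D. and Mak, S. (2024) Energy Balancing of Covariate Distributions. *Journal of Causal Inference*, **12**.

[14] Krieg, D. and Sonnleitner, M. (2024) Random Points Are Optimal for the Approximation of Sobolev Functions. *IMA Journal of Numerical Analysis*, **44**, 1346-1371.

[15] Devroye, L., Györfi, L., Lugosi, G. and Walk, H. (2017) On the Measure of Voronoi Cells. *Journal of Applied Probability*, **54**, 394-408.

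[16] Abadie, A. and Imbens, G.W. (2006) Large Sample Properties of Matching Estimators for Average Treatment Effects. *Econometrica*, **74**, 235-267.

[17] Jacot, A., Gabriel, F. and Hongler, C. (2018) Neural Tangent Kernel: Convergence and Generalization in Neural Networks. *Advances in Neural Information Processing Systems*, **31**.

[18] Bach, F. (2023) On the Relationship between Multivariate Splines and Infinitely-Wide Neural Networks. arXiv:2302.03459.

[19] Székely, G.J. and Rizzo, M.L. (2013) Energy Statistics: A Class of Statistics Based on Distances. *Journal of Statistical Planning and Inference*, **143**, 1249-1272.

[20] Alexander, R. (1990) Geometric Methods in the Study of Irregularities of Distribution. *Combinatorica*, **10**, 115-136.

[21] Ball, K. (1992) Eigenvalues of Euclidean Distance Matrices. *Journal of Approximation Theory*, **68**, 74-82.

[22] Raj, D. (1956) Some Estimators in Sampling with Varying Probabilities without Replacement. *Journal of the American Statistical Association*, **51**, 269-284.

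[23] Stein, M.L. (2002) The Screening Effect in Kriging. *Annals of Statistics*, **30**, 298-323.

[24] Bollobás, B. and Thomason, A. (1987) Threshold Functions. *Combinatorica*, **7**, 35-38.

[25] Pinelis, I. (1994) Optimum Bounds for the Distributions of Martingales in Banach Spaces. *Annals of Probability*, **22**, 1679-1706.
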